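# The Critical Dimension for Bootstrap Confidence Balls in Smoothed Censored Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed sequential estimator of He, Pan, Tan and Zhou makes it practical to bootstrap a censored quantile regression process with many covariates. We determine when the multiplier bootstrap gives Euclidean confidence balls with asymptotically exact coverage, at one quantile level or simultaneously over the grid. We assume a bounded sub-Gaussian design, densities with two bounded derivatives, a dimension $p$ growing polynomially in the sample size $n$, and a nonrandom bandwidth with $n^{a_0}p/n\le h\lesssim(p/n)^{1/4}$ for some $a_0>0$. Coverage is exact for all such models if and only if
$$p^{3/2}=o(nh+\sqrt{np})\qquad\text{and}\qquad nh^4=o(\sqrt p).$$
The critical dimension is therefore $n^{6/11}$. It is reached at $h\asymp(p/n)^{2/5}$ and is the same for all regular non-negative kernels and all non-negative sub-exponential weights of mean and variance one. The available Bahadur representations reach $n^{3/8}$. We give the limiting coverage at the threshold for a single level, and show that contrasting complementary half-samples is valid beyond it.

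## 1. Introduction

Censored quantile regression describes how covariates act on different parts of a survival distribution. Its standard estimators, due to Portnoy [17] and Peng and Huang [16], move upward through a grid of quantile levels, each fit depending on all earlier ones. The resulting covariance is complicated, so inference usually rests on resampling.

He, Pan, Tan and Zhou [12] combined the recursion of [16] with convolution smoothing [9, 13] and allowed the dimension to grow. They bounded the error of the whole coefficient vector uniformly in the level, and linearized both the estimator and its Rademacher multiplier bootstrap in the same norm. Their bounds on remainder and bias contain the terms $p/(nh^{1/2})+h^2$. A confidence ball needs its radius to precision $o(n^{-1/2})$, which these bounds deliver only when $p=o(n^{3/8})$. The same restriction appears for uncensored data in [13].

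Related work does not locate the point at which this bootstrap fails. Sufficient growth conditions are known for weighted bootstraps of quantile processes [1], quadratic forms [18] and likelihood ratios [19]. El Karoui and Purdom [7] showed that resampling pairs overestimates variability in regression when $p$ is proportional to $n$. For scalar functionals of smooth $Z$-estimators, Lin et al. [14] studied the bias barrier at $p\asymp\sqrt n$ and its removal by the jackknife. In dimension one, Hall, DiCiccio and Romano [11] showed that smoothing the resampling distribution improves bootstrap variance estimates for quantiles. We know of no necessary and sufficient condition for bootstrap confidence balls in smoothed quantile regression, with or without censoring.

We obtain such a condition, under the assumptions of Section 3.1. The squared error, multiplied by $n$, fluctuates on the scale $\sqrt p$. Smoothing adds to it a term of order at most $nh^4$, which the bootstrap misses. The bootstrap adds a term of its own, which in every model has exact order $p^2/(nh+\sqrt{np})$. Both terms can be made negligible precisely when $p=o(n^{6/11})$.

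This gives a sharp meaning to two features of [12]. Their bandwidth of order $(p/n)^{2/5}$ has the only exponent that attains the critical dimension. The sample size requirement of their Theorem 3.1, which for our designs reads $nh\gtrsim p^{3/2}$, marks exactly the order at which the bootstrap's own term becomes visible.

Section 2 defines the procedure, Section 3 contains the main results, and Section 4 treats complementary half-samples. Proofs are in the appendices. They adapt the leave-one-out method of high-dimensional regression [6] to sequential equations.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. For a path $v=(v_0,\dots,v_m)$ of vectors and a block matrix $\mathcal B$, let $\|v\|_*=\max_k\|v_k\|$ and $\|\mathcal B\|_*=\max_k\sum_j\|\mathcal B_{kj}\|$. Constants in $\lesssim$ and $\asymp$ depend only on the quantile range, the kernel, the weight law and the constants $A$ below. Inequalities are asserted for large $n$, and all limit statements also hold along subsequences.

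## 2. Smoothed Censored Quantile Regression

### 2.1. The model and the estimator

Let $x\in\mathbb R^p$ have first coordinate one. Given $x$, the response $z$ has a continuous law with $\tau$-quantile $x^\top\beta^*(\tau)$, for $\tau$ in a fixed interval $[\tau_L,\tau_U]\subset(0,1)$. The censoring time $C$ is independent of $z$ given $x$, and exceeds $x^\top\beta^*(\tau_L)$. We observe $n$ independent copies of $(y,\Delta,x)$, where $y=z\wedge C$ and $\Delta=1(z\le C)$.

With $G(t|x)=P(y\le t,\Delta=1|x)$ and $F_y(t|x)=P(y\le t|x)$, the martingale identity of [16] reads
$$G(x^\top\beta^*(\tau)|x)=\tau_L+\int_{\tau_L}^{\tau}\{1-F_y(x^\top\beta^*(u)|x)\}\frac{du}{1-u}.\tag{1}$$

Take a grid $\tau_L=\tau_0<\dots<\tau_m=\tau_U$, and put
$$\beta_k^*=\beta^*(\tau_k),\qquad q_k=x^\top\beta_k^*,\qquad w_j=\log\frac{1-\tau_j}{1-\tau_{j+1}}.$$
For a kernel $K$, let $K_h(u)=K(u/h)/h$ and $\bar K_h(u)=\int_{-\infty}^uK_h$. The score of a path $b$ is $\psi(b)=(\xi_k(b)x)_{k=0}^m$, where
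$$\xi_k(b)=\Delta\bar K_h(x^\top b_k-y)-\sum_{j<k}w_j\bar K_h(y-x^\top b_j)-\tau_0 .$$
The estimator $\hat\beta$ of [12] solves $\sum_i\psi_i(b)=0$. Its bootstrap version $\hat\beta^\flat$ solves $\sum_iW_i\psi_i(b)=0$, with i.i.d. weights independent of the data. If a solution is not unique or does not exist, any value may be assigned.

### 2.2. Bootstrap confidence balls

Fix $\alpha\in(0,1/2)$ and a nonempty, nonrandom set $\mathcal K\subseteq\{0,\dots,m\}$, which may depend on $n$. Define
$$T_k=n\|\hat\beta_k-\beta_k^*\|^2,\qquad T_k^\flat=n\|\hat\beta^\flat_k-\hat\beta_k\|^2 .$$
Let $\hat c$ be the $(1-\alpha)$-quantile of $\max_{k\in\mathcal K}T^\flat_k$ given the data. The balls of radius $(\hat c/n)^{1/2}$ about $\hat\beta_k$, $k\in\mathcal K$, have simultaneous coverage
$$\pi_n=P\Big(\max_{k\in\mathcal K}T_k\le\hat c\Big).$$

## 3. Theoretical Analysis

### 3.1. Regularity conditions

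In each condition, $A$ is some constant independent of $n$.

**Condition 3.1 (Kernel and weights).** The kernel is a fixed symmetric Lipschitz probability density with $K(u)+|K'(u)|\le A(1+|u|)^{-5}$ almost everywhere. The weights have a fixed non-negative law with mean one, variance one and $Ee^{W/A}<\infty$.

**Condition 3.2 (Design).** We have $\|x\|\le A\sqrt p$, $E(xx^\top)\succeq A^{-1}\mathbf I_p$, and $E\exp\{(u^\top x)^2/A^2\}\le2$ for all unit vectors $u$.

**Condition 3.3 (Densities).** The densities $g=G'$ and $f_y=F_y'$, and their first two derivatives, are bounded by $A$. For $\tau\le\tau'$ in $[\tau_L,\tau_U]$, almost surely,
$$g(x^\top\beta^*(\tau)|x)\ge A^{-1},\qquad A^{-1}(\tau'-\tau)\le x^\top\{\beta^*(\tau')-\beta^*(\tau)\}\le A(\tau'-\tau).$$

**Condition 3.4 (Grid, dimension and bandwidth).** The grid spacings lie in $[n^{-1},An^{-1/2}]$. For some $a_0>0$, we have $p\ge n^{a_0}$, and the nonrandom bandwidth satisfies $n^{a_0}p/n\le h\le A(p/n)^{1/4}$.

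Condition 3.1 admits the Gaussian, logistic, Epanechnikov and triangular kernels. It admits exponential weights and the Rademacher weights $W\in\{0,2\}$ of [12]. Relative to [12], we add kernel decay, a sub-Gaussian design with $\|x\|\lesssim\sqrt p$, and one derivative. Condition 3.4 allows $h=(p/n)^\gamma$ for all $\gamma\in[1/4,1)$, whereas [12] treats $\gamma\in[1/4,1/2)$.

### 3.2. A second-order expansion of the two losses

Let $\Psi=E\psi$. By Lemma A.1, it has a unique root $b^\circ$. Let $\mathcal A=\nabla\Psi(b^\circ)$, with diagonal blocks $J_k$, and set
$$\phi(b)=-\mathcal A^{-1}\psi(b),\qquad\phi=\phi(b^\circ),\qquad V_k=E(\phi_k\phi_k^\top).$$
The linearized losses are
$$S_k=\Big\|n^{-1/2}\sum_i\phi_{ik}\Big\|^2,\qquad S_k^\flat=\Big\|n^{-1/2}\sum_i(W_i-1)\phi_{ik}\Big\|^2 .$$
Put $\Lambda_h(u)=\int\{\bar K_h(t+u)-\bar K_h(t)\}^2dt$. With an independent $Z\sim N(0,1)$, define the squared bias and the bootstrap inflation by
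$$B_k=n\|b_k^\circ-\beta_k^*\|^2,\qquad
\mathcal I_k=E\Big[g(q_k|x)\,\|J_k^{-1}x\|^2\,\Lambda_h\Big(Z\sqrt{x^\top V_kx/n}\Big)\Big].$$
Finally, let $\mathcal I=p^2/(nh+\sqrt{np})$.

**Theorem 3.1 (Second-order expansion).** *Under Conditions 3.1–3.4, $\mathcal I_k\asymp\mathcal I$, $B_k\lesssim nh^4+1$ and $\|V_k\|_F\asymp\sqrt p$, uniformly in $k$. There is $c>0$ such that, with probability at least $1-n^{-1}$ over data and weights, for all $k$,*
$$|T_k-S_k-B_k|\le n^{-c}(\sqrt p+\mathcal I+B_k),\qquad |T_k^\flat-S_k^\flat-\mathcal I_k|\le n^{-c}(\sqrt p+\mathcal I).$$

The inflation arises because an observation used in both fits is scored at two different parameters, and the score is steep near the fitted quantile.

### 3.3. Coverage and the critical dimension

**Theorem 3.2 (Coverage).** *Under Conditions 3.1–3.4, the following hold.*

*(i) We have $\pi_n\to1-\alpha$ if*
$$\mathcal I+nh^4=o(\sqrt p).\tag{2}$$

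*(ii) There is a constant $c_*\in(0,1]$ with the following property. If $h\le c_*(p/n)^{2/5}$ and $\liminf\mathcal I/\sqrt p>0$, then $\liminf\pi_n>1-\alpha$. If in addition $\mathcal I/\sqrt p\to\infty$, then $\pi_n\to1$.*

*(iii) For each $c_0>0$ there is a constant $C_*\ge1$ with the following property. If $\min_{\mathcal K}B_k\ge c_0nh^4$, $h\ge C_*(p/n)^{2/5}$ and $\liminf nh^4/\sqrt p>0$, then $\limsup\pi_n<1-\alpha$. If in addition $nh^4/\sqrt p\to\infty$, then $\pi_n\to0$.*

*(iv) If $\mathcal K=\{k\}$ and $\mathcal I+nh^4=O(\sqrt p)$, then, with $\Phi$ the standard normal distribution function,*
$$\pi_n=\Phi\Big(\Phi^{-1}(1-\alpha)+\frac{\mathcal I_k-B_k}{\sqrt2\,\|V_k\|_F}\Big)+o(1).$$

*The constants $c_*$ and $C_*$ do not depend on $a_0$.*

Part (ii) holds in every model, not only in a worst case. Taking $C=\infty$ and $\mathcal K=\{0\}$ gives the corresponding statements for the uncensored estimator of [9, 13].

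In a particular model, inflation and bias can cancel. The next example shows that a change in the unit of measurement destroys the cancellation.

**Example 3.1.** Let the non-constant coordinates of $x$ be independent signs, and let $x,z,C$ be independent. Put $q(\tau)=-\log(1-\tau)$. Give $z$ a positive density with two bounded derivatives such that $P(z>t)=e^{-t}$ for $t\ge q(\tau_L)/2$. Let $C-q(\tau_L)$ have density $t^3e^{-t}/6$ on $(0,\infty)$. For $s\ge1$, denote by $\mathcal P_s$ the model with response $sz$ and censoring time $sC$. Each $\mathcal P_s$ satisfies Conditions 3.2 and 3.3, as well as the design and density conditions of [12].

**Theorem 3.3 (Critical dimension).** *Fix a kernel and a weight law as in Condition 3.1, and the constant $A$ in Condition 3.4. There is $s\ge1$ such that, for all sequences satisfying Condition 3.4 and all $\mathcal K$, the following are equivalent:*

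*(a) $\pi_n\to1-\alpha$ for every sequence of models satisfying Conditions 3.2 and 3.3;*

*(b) $\pi_n\to1-\alpha$ under both $\mathcal P_1$ and $\mathcal P_s$;*

*(c) condition (2) holds.*

*These statements imply $p=o(n^{6/11})$, and are equivalent to it when $h\asymp(p/n)^{2/5}$. If $p/n^{6/11}\to\infty$, then for every bandwidth allowed by Condition 3.4,*
$$\min\{\pi_n(\mathcal P_1),\,1-\pi_n(\mathcal P_s)\}\to0 .$$

**Remark 3.1.** For $h\asymp(p/n)^\gamma$, condition (2) is $p=o(n^{a(\gamma)})$, where
$$a(\gamma)=\begin{cases}(8\gamma-2)/(8\gamma-1),&1/4\le\gamma\le2/5,\\ (2-2\gamma)/(3-2\gamma),&2/5\le\gamma\le1/2,\\ 1/2,&1/2\le\gamma<1.\end{cases}$$
The unique maximum is $a(2/5)=6/11$. Thus a suitable amount of smoothing strictly enlarges the range of valid inference, compared with light smoothing.

**Remark 3.2.** Under $\mathcal P_1$, the matrices $J_k$ and $V_k$ are multiples of the identity. If $h/\sqrt{p/n}\to\infty$, the expansion $\Lambda_h(u)\sim u^2h^{-1}\int K^2$ gives
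$$\frac{\mathcal I_k}{\sqrt2\,\|V_k\|_F}\sim\frac{\int K^2}{\sqrt2\,P(y>q_k)}\cdot\frac{p^{3/2}}{nh}.$$
In this example the inflation is inversely proportional to the fraction still at risk, so it is largest at the upper levels.

## 4. Complementary Half-Samples

Rademacher weights select a random half of the data. Let $\hat\beta^\sharp$ be the fit with the complementary weights $2-W_i$, and define
$$T_k^\sharp=\frac n4\|\hat\beta_k^\flat-\hat\beta_k^\sharp\|^2 .$$
Half-sample contrasts are classical in survey sampling [15]. Here they remove the inflation, because the two fits share no observation.

**Theorem 4.1 (Beyond the threshold).** *Assume Conditions 3.1–3.4 with Rademacher weights, and compute $\hat c$ from $T^\sharp_k$ in place of $T^\flat_k$. If $nh^4=o(\sqrt p)$ and $p^3\le n^{2-a}h$ for some $a>0$, then $\pi_n\to1-\alpha$. In particular, this holds for $h\asymp(p/n)^{4/9}$ and $p\le n^{a'}$ with any $a'<14/23$.*

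## 5. Discussion

Since $14/23>6/11$, the barrier in Theorem 3.3 is a property of the multiplier calibration, and the estimator itself supports exact confidence balls in higher dimension. We do not claim that $14/23$ is sharp. Our results also do not cover data-driven bandwidths, studentized regions, or bandwidths outside Condition 3.4, including $h=0$.

## Appendix A: Proofs of the Main Results

Put $\sigma=\sqrt{p/n}$ and $\epsilon=\sqrt{p/(nh)}$. By Condition 3.4, each of $\sigma,h,\epsilon$ is at most a negative power of $n$, and
$$n^{-1/2}+h^2\lesssim\sigma\le\epsilon,\qquad \mathcal I=p\sigma^2/(h+\sigma).$$

We use a moment form of the stochastic domination of [8]. Write $X\prec a$, or $X=O_\prec(a)$, if $(E|X|^r)^{1/r}\le n^\eta a$ for all $r,\eta>0$ and large $n$, uniformly in any indices. For vectors and paths, this refers to the norm. The relation is preserved by products, conditional expectations and maxima of polynomially many terms.

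An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. All variables below are $O_\prec(n^D)$ for some $D$. For such variables and polynomial rates $a$, the relation $X\prec a$ is equivalent to $|X|\le n^\eta a$ w.o.p. for every $\eta>0$. In particular, an $O_\prec$ factor can be taken out of an expectation of absolute values, with an error smaller than every power of $n$. We omit such errors.

Observation $i$ means $(y_i,\Delta_i,x_i,W_i)$, and $E_i$ integrates over it alone. A *weight scheme* is $\omega_i=1$, $\omega_i=W_i$ or, in the Rademacher case, $\omega_i=2-W_i$. For a scheme, let $\hat b$ be the root of $\hat\Psi=n^{-1}\sum_i\omega_i\psi_i$, and set
$$\delta=\hat b-b^\circ,\qquad L=\frac1n\sum_i\omega_i\phi_i,\qquad R=\delta-L .$$
A superscript $(i)$ means that the $i$th summand is deleted, with the factor $1/n$ retained. Primes refer to a second scheme, possibly the same. If a root does not exist, is not unique, or is farther than one from $b^\circ$, we reset it to $b^\circ$. By Lemma A.3, w.o.p. no reset occurs. Finally, let
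$$\theta_i=\phi_i(\hat b^{(i)})-\phi_i .$$

### A.1. Technical lemmas

Conditions 3.1–3.4 are in force throughout.

**Lemma A.1 (Population quantities).** *The map $\Psi$ has a unique root $b^\circ$, and $\|b-b^\circ\|_*\lesssim\|\Psi(b)\|_*$ on a neighborhood of $\beta^*$ of fixed radius. Moreover,*
$$\|b^\circ-\beta^*\|_*\lesssim h^2+n^{-1/2},\qquad\|b_k^\circ-b_l^\circ\|\lesssim|\tau_k-\tau_l|,\qquad\|\mathcal A^{-1}\|_*\lesssim1 .$$
*With $t_j=x^\top b_j$, we can write $\phi_k(b)=\phi_k[t]$, where*
$$\phi_k[t]=-J_k^{-1}x\,\Delta\bar K_h(t_k-y)+\mu_k[t],\qquad
\mu_k[t]=M_kx+\sum_{j<k}w_jM_{kj}^{\Delta}x\,\bar K_h(t_j-y),\tag{A.1}$$
*and $M_k,M_{kj}^0,M_{kj}^1$ are nonrandom matrices of bounded norm. The eigenvalues of $J_k$ and $V_k$ are of order one, and $\mathcal I_k\asymp\mathcal I$.*

For $j\le k$ and $\iota\in\{0,1\}$, define
$$\Gamma_{kj}^\iota(t)=E\{1(\Delta=\iota)K_h(t_j-y)\phi_k[t]\mid x\}.$$
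Its norm is $O(\sqrt p)$ by (A.1).

**Lemma A.2 (Shifting the path).** *If $\rho\ge n^{-1/2}$ and $\max_j|t_j-q_j|\le\rho$, then $\|\mu_k[t]-\mu_k[q]\|\lesssim\sqrt p\,\rho$ for every $(y,\Delta)$, and*
$$\|\Gamma^\iota_{kk}(t)-\Gamma^\iota_{kk}(q)\|+\sum_{j<k}w_j\|\Gamma^\iota_{kj}(t)-\Gamma^\iota_{kj}(q)\|\lesssim\sqrt p\,\rho .$$

**Lemma A.3 (Leaving one observation out).** *W.o.p. no reset occurs. We have $\delta,L\prec\sigma$ and $R\prec\epsilon\sigma$, also with superscript $(i)$. Furthermore,*
$$n(\delta-\delta^{(i)})=\omega_i(\phi_i+\theta_i)+r_i,\tag{A.2}$$
*where, for every unit vector $u$ determined by the other observations,*
$$u^\top r_{ik}\prec\epsilon,\qquad |u^\top\phi_{ik}|+|u^\top\theta_{ik}|\prec1,\qquad E_i(u^\top\theta_{ik})^2\prec\sigma .$$
*Also $r_i\prec\epsilon\sqrt p$ and $E_i\|\theta_{ik}\|\prec\sigma\sqrt p$.*

**Lemma A.4 (Drift).** *Let $Y=\delta^{(n)}+E_n\{\omega_n\phi_n(\hat b)\}$. There are a nonrandom path $\bar Y$ with $\|\bar Y\|_*\lesssim\sigma^2$ and a nonrandom bilinear map $\mathcal Q$ of bounded norm such that*
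$$Y=\bar Y+\mathcal Q(L^{(n)},L^{(n)})+O_\prec(\epsilon\sigma^2).$$
*Moreover, $E\delta^{(n)}\prec\sigma^2$ and $E\delta\prec\sigma^2$.*

The next lemma is the central step. In particular, when the two schemes coincide, the second-order contributions to the squared error cancel.

**Lemma A.5 (Inner products of two fits).** *For any two schemes,*
$$n\{\langle\delta_k,\delta'_k\rangle-\langle L_k,L_k'\rangle\}
=-\tfrac12E(\omega_n\omega_n')\,E\|\theta_{nk}-\theta'_{nk}\|^2+O_\prec(\mathcal R),\tag{A.3}$$
*where $\mathcal R=\sqrt p(\epsilon+\sqrt\sigma)+p\sigma\epsilon$. For the pair $(1,W)$,*
$$E\|\theta_{nk}-\theta'_{nk}\|^2=\mathcal I_k+O_\prec(\mathcal R).$$
*For nonrandom unit vectors $u$, $u^\top\delta_k\prec n^{-1/2}+\sigma^2$.*

Let $\bar s=\max_{\mathcal K}\operatorname{tr}V_k$, $U=(\max_{\mathcal K}S_k-\bar s)/\sqrt p$ and $U^\flat=(\max_{\mathcal K}S^\flat_k-\bar s)/\sqrt p$.

**Lemma A.6 (Limit law).** *Every subsequence has a further subsequence along which $U$ converges in law. The limiting distribution function $F$ satisfies $F(0)\le1/2$, and is continuous and strictly increasing on $(0,\infty)$. Along that subsequence, $P(U^\flat\le t\mid\text{data})\to F(t)$ in probability for every $t>0$. If $\mathcal K=\{k\}$, the limit is centered normal with variance $\lim2\|V_k\|_F^2/p$.*

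### A.2. Proof of Theorem 3.1

The orders of $\mathcal I_k$, $B_k$ and $\|V_k\|_F$ follow from Lemma A.1. Applying (A.3) to the pairs $(1,1)$, $(W,W)$ and $(1,W)$ gives
$$n\|\hat\beta_k-b_k^\circ\|^2=S_k+O_\prec(\mathcal R),\qquad T_k^\flat=S_k^\flat+\mathcal I_k+O_\prec(\mathcal R).$$
By the last assertion of Lemma A.5,
$$n\langle b_k^\circ-\beta_k^*,\hat\beta_k-b_k^\circ\rangle\prec\sqrt{B_k}\,(1+\sqrt n\sigma^2).$$
It remains to note that
$$p\sigma\epsilon=(\sqrt h+\epsilon)\mathcal I,\qquad\sqrt{B_k}\le p^{-1/4}(B_k+\sqrt p),\qquad\sqrt{nB_k}\,\sigma^2\le\sqrt{h+\sigma}\,(B_k+\mathcal I).$$
Each error thus has a polynomially small factor, and a union bound over $k$ finishes the proof. ∎

### A.3. Proof of Theorem 3.2

It suffices to work along a subsequence from Lemma A.6, chosen inside one that attains the relevant lower or upper limit. Put $u_\alpha=F^{-1}(1-\alpha)>0$. The conditional quantiles of $U^\flat$ at levels $1-\alpha+o_P(1)$ converge to $u_\alpha$ in probability.

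By Markov's inequality, the bounds of Theorem 3.1 fail with conditional probability $o_P(1)$. Hence, for every $\eta>0$,
$$P(U\le u_\alpha+\lambda_n^--\eta)-o(1)\le\pi_n\le P(U\le u_\alpha+\lambda_n^++\eta)+o(1),\tag{A.4}$$
with nonrandom shifts satisfying
$$\sqrt p\,\lambda_n^-=\{1-o(1)\}\min_{\mathcal K}\mathcal I_k-\{1+o(1)\}\max_{\mathcal K}B_k,$$
$$\sqrt p\,\lambda_n^+=\{1+o(1)\}\max_{\mathcal K}\mathcal I_k-\{1-o(1)\}\min_{\mathcal K}B_k .$$
Parts (i) and (iv) follow. For the others, observe that
$$nh^4/\mathcal I=h^4(h+\sigma)/\sigma^4.\tag{A.5}$$

If $h\le c_*\sigma^{4/5}$, this ratio is at most $c_*^5+o(1)$. For small $c_*$ we get $\lambda_n^-\ge c\,\mathcal I/\sqrt p-o(1)$ with some $c>0$.

If $h\ge C_*\sigma^{4/5}$, the ratio is at least $C_*^5$. For large $C_*$, the hypothesis of (iii) gives $\lambda_n^+\le-c_0nh^4/(2\sqrt p)$.

Now use (A.4), the strict monotonicity of $F$ and the tightness of $U$. The choices of $c_*$ and $C_*$ involve only $c_0$ and the constants in $\mathcal I_k\asymp\mathcal I$ and $B_k\lesssim nh^4+1$, which do not depend on $a_0$. ∎

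### A.4. Proof of Theorem 3.3

We first compute the bias under $\mathcal P_1$. Here $Ex=e_1$, $\beta_k^*=q_ke_1$ and $w_j=q_{j+1}-q_j$. On $[q_0,\infty)$ we have $g=1-F_y$. Therefore
$$(g+g')'=-(f_y+f_y'),\qquad(g+g')(q_0)=0,$$
where the second identity holds because the censoring density vanishes at $q_0$.

Let $\kappa_2=\int u^2K(u)du$, $\vartheta=\kappa_2h^2/2$ and $b_k=(q_k+\vartheta)e_1$. Taylor's formula and (1) give
$$\Psi_k(b)=\vartheta\Big\{(g+g')(q_k)+\sum_{j<k}w_j(f_y+f_y')(q_j)\Big\}e_1+O(h^3+n^{-1/2}).$$
The expression in braces is a Riemann sum error, of order $n^{-1/2}$. By Lemma A.1,
$$b_k^\circ-\beta_k^*=\vartheta e_1+O(h^3+n^{-1/2})$$
uniformly in $k$. Thus $\min_kB_k\ge c_0nh^4$ with $c_0=\kappa_2^2/5$, whenever $nh^4\to\infty$. Take $c_*,C_*$ from Theorem 3.2 for $\mathcal P_1$, and set $s=C_*/c_*$.

Theorem 3.2(i) shows that (c) implies (a), and (a) implies (b). Suppose (c) fails. Along a subsequence, $(\mathcal I+nh^4)/\sqrt p$ is bounded away from zero and one of the following cases holds throughout.

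- **$h\ge C_*\sigma^{4/5}$.** By (A.5), $nh^4\ge\mathcal I$. Theorem 3.2(iii) gives undercoverage under $\mathcal P_1$.
- **$h<C_*\sigma^{4/5}$.** By (A.5), $nh^4=O(\mathcal I)$. Rescaling the estimating equations shows that coverage under $\mathcal P_s$ with bandwidth $h$ equals coverage under $\mathcal P_1$ with bandwidth $h/s\le c_*\sigma^{4/5}$. This bandwidth satisfies Condition 3.4 with $a_0/2$, and it does not decrease $\mathcal I$. Theorem 3.2(ii) gives overcoverage.

So (b) fails. If $(\mathcal I+nh^4)/\sqrt p\to\infty$, the two cases give the limits zero and one, respectively.

Finally, comparing $h$ with $\sigma^{4/5}$ shows that
$$(\mathcal I+nh^4)/\sqrt p\ge\tfrac12n\sigma^{16/5}/\sqrt p=\tfrac12(p/n^{6/11})^{11/10},$$
with equality of orders when $h\asymp\sigma^{4/5}$. This proves the remaining claims. ∎

### A.5. Proof of Theorem 4.1

The leading term in (A.3) vanishes for equal schemes. It also vanishes for the pair $(W,2-W)$, because $W(2-W)=0$. Hence $T_k^\sharp=S_k^\flat+O_\prec(\mathcal R)$.

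Since $p\sigma\epsilon/\sqrt p=\{p^3/(n^2h)\}^{1/2}$, the ratio $\mathcal R/\sqrt p$ is polynomially small. We also have $B_k=o(\sqrt p)$ uniformly, and $n\sigma^4\le p\sigma\epsilon$. The first two displays of Section A.2 therefore give
$$\max_k\{|T_k-S_k|+|T_k^\sharp-S^\flat_k|\}=o_P(\sqrt p).$$
Thus (A.4) holds with zero shifts.

For $h\asymp(p/n)^{4/9}$, both $nh^4/\sqrt p$ and $\{p^3/(n^2h)\}^{1/2}$ have order $(p/n^{14/23})^{23/18}$. ∎

## Appendix B: Proofs of Technical Lemmas

We use three elementary bounds. First, for every continuous distribution function $F_0$ and $\rho\ge n^{-1/2}$,
$$\sum_{j<m}w_j\{F_0(q_j+\rho)-F_0(q_j-\rho)\}\lesssim\rho.\tag{B.1}$$
Indeed, for any $t$, the levels $\tau_j$ with $|q_j-t|\le\rho$ lie in an interval of length $2A\rho$. Their total weight is $O(\rho)$, and we integrate this bound against $dF_0(t)$.

Second, since $f_y\le A$,
$$E\{|\bar K_h(t-y)-\bar K_h(t'-y)|\mid x\}\le A|t-t'|.\tag{B.2}$$

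Third, with $\tilde K_h(u)=h^{-1}(1+|u|/h)^{-5}$ and $|s|\le h$,
$$K_h(u+s)\lesssim\tilde K_h(u),\qquad|K_h(u+s)-K_h(u)|\lesssim(|s|/h)\tilde K_h(u).\tag{B.3}$$

### B.1. Proof of Lemma A.1

Let
$$J(\beta)=E\{\Delta K_h(x^\top\beta-y)xx^\top\},\qquad H(\beta)=E\{K_h(x^\top\beta-y)xx^\top\}.$$
By Conditions 3.2 and 3.3, both are bounded and Lipschitz in operator norm. Also $J(\beta)\succeq c\mathbf I_p$ within a fixed distance of each $\beta_k^*$.

The Jacobian $\nabla\Psi(b)$ is block lower triangular, with diagonal blocks $J(b_k)$ and $(k,j)$ blocks $w_jH(b_j)$. It is therefore Lipschitz in $\|\cdot\|_*$. For $b$ near $\beta^*$, forward substitution and the discrete Gronwall inequality show that its inverse has diagonal blocks $J(b_k)^{-1}$ and $(k,j)$ blocks of norm $O(w_j)$ for $j<k$. This bounds the inverse in $\|\cdot\|_*$.

Identity (1) and the symmetry of $K$ give $\|\Psi(\beta^*)\|_*\lesssim h^2+n^{-1/2}$. The map $b\mapsto b-\nabla\Psi(\beta^*)^{-1}\Psi(b)$ is thus a contraction of a small ball about $\beta^*$. This yields $b^\circ$ and the two bounds on distances to it. The root is unique because, level by level, the equation is the gradient of a convex function whose Hessian is positive definite at that root.

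Subtracting consecutive equations gives
$$\Big\{\int_0^1J(b^\circ_k+t(b^\circ_{k+1}-b^\circ_k))\,dt\Big\}(b^\circ_{k+1}-b^\circ_k)=w_kE\{\bar K_h(y-x^\top b_k^\circ)x\},$$
which proves the Lipschitz bound. Formula (A.1) follows from the form of $\mathcal A^{-1}$ and the identity $\bar K_h(-u)=1-\bar K_h(u)$. It implies $\|V_k\|\lesssim1$.

For the lower bound on $V_k$, fix a unit vector $u$ and a small $\eta>0$. W.o.p., $\max_j|x^\top b_j^\circ-q_j|\le\eta/2$. On this event, compare the values of $u^\top\phi_k$ at $\Delta=1$ and $y=q_k\pm s$, for $s\in[\eta,2\eta]$. By (A.1), (B.1) and the Cauchy–Schwarz inequality, they differ by at least
$$\tfrac12|u^\top J_k^{-1}x|-\Big\{c'\eta\sum_{j<k}w_j(u^\top M_{kj}^1x)^2\Big\}^{1/2}.$$
At these points $g\ge1/(2A)$. Integrating the two squared values over $s$ and $x$ gives $u^\top V_ku\ge c\eta\{1-c''\eta-o(1)\}$. A small fixed $\eta$ proves the claim.

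Finally, $\Lambda_h(0)=\Lambda_h'(0)=0$ and $\Lambda_h''=2K_h*K_h$. So $\Lambda_h$ is 1-Lipschitz and $\Lambda_h(u)\asymp u^2/(h+|u|)$. Condition 3.2 gives $\|x\|^2\lesssim p$ always, and $\|x\|^2\ge p/(2A)$ with probability bounded away from zero. Hence $\mathcal I_k\asymp\mathcal I$. ∎

### B.2. Proof of Lemma A.2

The bound on $\mu_k$ is (B.1) with $F_0=\bar K_h(\cdot-y)$.

Let $g_1=g$ and $g_0=f_y-g$. Put $s=t_j-q_j$ and $\tilde t_l=t_l-s$. Since $\phi_k[t]$ depends on $(t,y)$ only through the differences $t_l-y$,
$$\Gamma^\iota_{kj}(t)=\int K_h(q_j-y)\,\phi_k[\tilde t]\,g_\iota(y+s|x)\,dy,$$
with $\Delta=\iota$ in the integrand. Here $\tilde t_j=q_j$ and $\max_l|\tilde t_l-q_l|\le2\rho$.

Replacing $g_\iota(y+s|x)$ by $g_\iota(y|x)$, and $\mu_k[\tilde t]$ by $\mu_k[q]$, costs $O(\sqrt p\rho)$. For $j=k$ the result is $\Gamma_{kk}^\iota(q)$. For $j<k$, we must also replace $\tilde t_k$ by $q_k$ in the first term of (A.1). This costs at most a constant times
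$$\sqrt p\{F_0(q_j+2\rho)-F_0(q_j-2\rho)\},$$
where $F_0$ has density $(K_h*K_h)(\cdot-q_k)$. Sum over $j$ using (B.1). ∎

### B.3. Proof of Lemma A.3

**Step 1: the Jacobian.** For fixed $\beta$ and a unit vector $u$, the variable $X=K_h(x^\top\beta-y)(u^\top x)^2$ satisfies $E|X|^r\le r!\,c^rh^{1-r}$. The same holds with a factor $\Delta$, or with $\tilde K_h$ in place of $K_h$. Conditionally on the weights, Bernstein's inequality gives
$$\Big|\frac1n\sum_i\omega_i(X_i-EX)\Big|\lesssim\max_i\omega_i\Big(\sqrt{\frac t{nh}}+\frac t{nh}\Big)$$
with probability at least $1-2e^{-t}$.

Take $t=p\log^2n$. Use a $1/4$-net for $u$ and $n^{-5}$-nets of the unit balls about the $b_k^\circ$. There are $e^{O(p\log n)}$ combinations, and the Lipschitz property of the kernels makes the discretization error in $\beta$ negligible. Since $\max_i\omega_i\prec1$ and $n^{-1}\sum_i\omega_i-1\prec n^{-1/2}$,
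$$\sup_{\|b-b^\circ\|_*\le1}\|\nabla\hat\Psi(b)-\nabla\Psi(b)\|_*\prec\epsilon.\tag{B.4}$$
Also, w.o.p. and uniformly over the same paths and all $k$,
$$\Big\|\frac1n\sum_l\omega_l\tilde K_h(x_l^\top b_k-y_l)x_lx_l^\top\Big\|\lesssim1.\tag{B.5}$$
Deleting one summand changes these matrices by $O_\prec(\epsilon^2)$.

**Step 2: the root.** By (A.1), every coordinate of $\omega\phi_k$ has bounded moments of all orders. It is centered, so $L\prec\sigma$.

The map $v\mapsto v-\mathcal A^{-1}\hat\Psi(b^\circ+v)$ sends $0$ to $L$. By (B.4), its derivative has norm $O_\prec(\epsilon)+O(\|v\|_*)$. W.o.p. it is therefore a contraction of the ball of radius $2\|L\|_*$. Its fixed point satisfies $\delta\prec\sigma$ and $\delta-L\prec\epsilon\sigma$. Uniqueness follows by convexity, as in Lemma A.1. The same argument applies after deleting observation $i$.

**Step 3: the increment.** Let $\hat{\mathcal A}_i=\nabla\hat\Psi^{(i)}(\hat b^{(i)})$, reset to $\mathcal A$ unless $\|\hat{\mathcal A}_i-\mathcal A\|_*\|\mathcal A^{-1}\|_*\le1/2$. It is independent of observation $i$, and $\hat{\mathcal A}_i^{-1}-\mathcal A^{-1}\prec\epsilon$. With $v=\delta-\delta^{(i)}$, w.o.p.
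$$(\hat{\mathcal A}_i+\mathcal E)v=-\omega_i\psi_i(\hat b)/n,$$
where $\hat{\mathcal A}_i+\mathcal E$ is the average of $\nabla\hat\Psi^{(i)}$ between the two roots. Hence $v\prec\sqrt p/n$.

Put $\varrho=\max_{l\ne i,\,k}|x_l^\top v_k|$. Then $\varrho\prec p/n$, so $\varrho\le h$ w.o.p. Now (B.3) and (B.5) give $\|\mathcal E\|_*\lesssim\varrho/h$.

Suppose $u$ and $\mathcal B$ are determined by the other observations. For any scalars $a_j$, even ones depending on observation $i$, Condition 3.2 gives
$$\Big|\sum_ja_ju^\top\mathcal B_{kj}x_i\Big|\le\max_j|a_j|\sum_j|u^\top\mathcal B_{kj}x_i|\le O_\prec(1)\max_j|a_j|\,\|u\|\,\|\mathcal B\|_*.\tag{B.6}$$
Apply this with $u=x_l$ to the first term of
$$v=-\omega_i\hat{\mathcal A}_i^{-1}\psi_i(\hat b)/n-\hat{\mathcal A}_i^{-1}\mathcal Ev .$$
We obtain $\varrho\le O_\prec(\sqrt p/n)+O_\prec(\epsilon^2)\varrho$. Thus $\varrho\prec\sqrt p/n$ and $n\mathcal Ev\prec\epsilon^2$. Consequently (A.2) holds with
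$$r_i=-\omega_i(\hat{\mathcal A}_i^{-1}-\mathcal A^{-1})\psi_i(\hat b)-\omega_i\mathcal A^{-1}\{\psi_i(\hat b)-\psi_i(\hat b^{(i)})\}+O_\prec(\epsilon^2).$$
Since $\max_j|\xi_{ij}(\hat b)-\xi_{ij}(\hat b^{(i)})|\prec p/(nh)=\epsilon^2$, inequality (B.6) gives $u^\top r_{ik}\prec\epsilon$. Taking coordinate vectors gives $r_i\prec\epsilon\sqrt p$.

Inequality (B.6) also bounds $u^\top\phi_{ik}$ and $u^\top\theta_{ik}$. Finally, (A.1) and (B.2) give
$$E_i(u^\top\theta_{ik})^2\lesssim\|\delta^{(i)}\|_*,\qquad E_i\|\theta_{ik}\|\lesssim\sqrt p\,\|\delta^{(i)}\|_*.\qquad∎$$

### B.4. Proof of Lemma A.4

In this proof and the next, $(y,\Delta,x)$ is the $n$th data point, $t_j=x^\top\hat b_j^{(n)}$ and $t'_j=x^\top\hat b_j'^{(n)}$. Set
$$\rho=n^{-1/2}+\max_j\big(|t_j-q_j|+|t_j'-q_j|+|x^\top b_j^\circ-q_j|\big).$$
By independence and Lemmas A.1 and A.3, $\rho\prec\sigma$. Decompose
$$Y=\{\delta^{(n)}-\mathcal A^{-1}\Psi(\hat b^{(n)})\}-\mathcal A^{-1}E_n[\omega_n\{\psi_n(\hat b)-\psi_n(\hat b^{(n)})\}].$$

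Conditions 3.2 and 3.3 bound the second and third derivatives of $\Psi$. With $\mathcal Q=-\frac12\mathcal A^{-1}\nabla^2\Psi(b^\circ)$, the first term is therefore
$$\mathcal Q(\delta^{(n)},\delta^{(n)})+O_\prec(\sigma^3)=\mathcal Q(L^{(n)},L^{(n)})+O_\prec(\epsilon\sigma^2).$$

For the second term, let $d_j=\bar K_h(x^\top\hat b_j-y)-\bar K_h(t_j-y)$, so that
$$\xi_{nk}(\hat b)-\xi_{nk}(\hat b^{(n)})=\Delta d_k+\sum_{j<k}w_jd_j .$$
By (A.2), $x^\top\hat b_j-t_j=\omega_nx^\top\phi_j[t]/n+O_\prec(\epsilon\sigma^2)$, which is $O_\prec(\sigma^2)$. Then (B.3) yields
$$d_j=K_h(t_j-y)\,\omega_nx^\top\phi_j[t]/n+O_\prec(\epsilon\sigma^2)\tilde K_h(t_j-y).\tag{B.7}$$
For unit vectors $u$ we have $E_n\{\tilde K_h(t_j-y)|u^\top x|\}\lesssim1$. Hence
$$E_n\{\omega_n1(\Delta=\iota)d_jx\}=E(\omega_n^2)\,n^{-1}E_n\{xx^\top\Gamma_{jj}^\iota(t)\}+O_\prec(\epsilon\sigma^2).$$
By Lemma A.2, replacing $t$ by $q$ changes the scalar $x^\top\Gamma^\iota_{jj}/n$ by $O(\sigma^2\rho)$, and so changes the right side by $O_\prec(\sigma^3)$. The resulting leading term is nonrandom, with norm $O(\sigma^2)$. This proves the expansion of $Y$.

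By exchangeability and the estimating equation, $E\{\omega_n\phi_n(\hat b)\}$ is negligible. Thus $E\delta^{(n)}=EY\prec\sigma^2$. The bound for $E\delta$ follows from $\delta-\delta^{(n)}\prec\sqrt p/n$. ∎

### B.5. Proof of Lemma A.5

We omit the level $k$ in inner products and norms. Let $X$ be the left side of (A.3).

**Step 1: concentration.** By (A.2), $X-X^{(i)}$ equals
$$\omega_i\langle\phi_i,R'^{(i)}\rangle+\langle\omega_i\theta_i+r_i,\delta'^{(i)}\rangle,$$
plus the same expression with the schemes exchanged, plus $O_\prec(\sigma^2)$. Lemma A.3 gives
$$X-X^{(i)}\prec\sigma,\qquad E_i(X-X^{(i)})^2\prec\sigma^2(\epsilon^2+\sigma).$$

Let $\mathcal F_i$ be generated by the first $i$ observations. The Doob martingale differences of $X$ are $D_i=E\{(1-E_i)(X-X^{(i)})\mid\mathcal F_i\}$. By Jensen's inequality, $D_i\prec\sigma$ and $E(D_i^2|\mathcal F_{i-1})\prec\sigma^2(\epsilon^2+\sigma)$. Burkholder's inequality [4] states that, for $r\ge2$,
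$$E\Big|\sum_iD_i\Big|^r\le c_r\Big[E\Big\{\sum_iE(D_i^2|\mathcal F_{i-1})\Big\}^{r/2}+\sum_iE|D_i|^r\Big].$$
Taking $r$ large gives $X-EX\prec\sqrt p(\epsilon+\sqrt\sigma)$.

The same argument, with increments $O_\prec(1/n)$, gives $u^\top(\delta_k-E\delta_k)\prec n^{-1/2}$. Together with Lemma A.4, this proves the last assertion.

**Step 2: an identity for the mean.** The estimating equation gives, w.o.p.,
$$R=\frac1n\sum_iN_i,\qquad N_i=\delta+\omega_i\{\phi_i(\hat b)-\phi_i\}.$$
Let $\chi$ be either $L'$ or $\delta'$. By exchangeability,
$$nE\langle\chi,R\rangle=nE\langle\chi^{(n)},N_n\rangle+E\langle n(\chi-\chi^{(n)}),N_n\rangle.\tag{B.8}$$

For the first term, note that $E_nN_n=Y+E_n(\delta-\delta^{(n)})$, and that $n\langle\chi^{(n)},\delta-\delta^{(n)}\rangle\prec\sigma$ by Lemma A.3. Also $\chi^{(n)}=L'^{(n)}+O_\prec(\epsilon\sigma)$ and $EL'^{(n)}=0$. Lemma A.4 then gives
$$E\langle\chi^{(n)},Y\rangle=E\langle L'^{(n)},\mathcal Q(L^{(n)},L^{(n)})\rangle+O_\prec(\epsilon\sigma^3).$$
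In the cubic expectation, only terms with three equal indices survive, so it is $O(p^{3/2}/n^2)$. The first term of (B.8) is therefore $O_\prec(p\sigma\epsilon+\sigma)=O_\prec(\mathcal R)$.

For the second term, write
$$N_n=\delta+\omega_n\{\phi_n(\hat b)-\phi_n(\hat b^{(n)})\}+\omega_n\theta_n .$$
The first summand contributes $O_\prec(\sigma)$, by Lemma A.3 after splitting off $\delta^{(n)}$. The second contributes $O_\prec(p\sigma^2)$, by (A.1) and (B.7). In the third we use (A.2) for $\chi=\delta'$, and $E|\omega_n\langle r_n',\theta_n\rangle|\prec p\sigma\epsilon$. Thus
$$nE\langle L',R\rangle=E(\omega_n\omega_n')E\langle\phi_n,\theta_n\rangle+O_\prec(\mathcal R),$$
$$nE\langle\delta',R\rangle=E(\omega_n\omega_n')E\langle\phi_n+\theta_n',\theta_n\rangle+O_\prec(\mathcal R).$$
Since $X=n\langle\delta',R\rangle+n\langle L,R'\rangle$, we conclude that
$$EX=E(\omega_n\omega_n')\,E\{\langle\phi_n+\theta_n,\phi_n+\theta_n'\rangle-\|\phi_n\|^2\}+O_\prec(\mathcal R).\tag{B.9}$$

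**Step 3: cancellation.** Let $\mathcal N(t)=E(\|\phi_k[t]\|^2\mid x)$, as a function of the vector $t$. By (A.1),
$$\partial_k\mathcal N=-2x^\top J_k^{-1}\Gamma^1_{kk},\qquad\partial_j\mathcal N=2w_j\sum_\iota(M_{kj}^\iota x)^\top\Gamma_{kj}^\iota\quad(j<k).$$
With $t_j^\circ=x^\top b_j^\circ$, Lemma A.2 yields
$$\mathcal N(t)-\mathcal N(t^\circ)=\sum_{j\le k}\partial_j\mathcal N(q)\,x^\top\delta_j^{(n)}+O(p\rho^2).$$
The coefficients depend only on $x$. They are $O(p)$ for $j=k$ and $O(pw_j)$ otherwise. Since $x$ is independent of $\delta^{(n)}$ and $E\delta^{(n)}\prec\sigma^2$,
$$E\|\phi_n+\theta_n\|^2=E\|\phi_n\|^2+O_\prec(p\sigma^2).$$
The same holds for $\theta'_n$. Polarization in (B.9), together with Step 1, proves (A.3).

**Step 4: the inflation.** Put $D(y)=\bar K_h(t_k-y)-\bar K_h(t_k'-y)$. By Lemma A.2,
$$\theta_{nk}-\theta_{nk}'=-J_k^{-1}x\,\Delta D(y)+O(\sqrt p\rho).$$
We have $\int|D|\le2\rho$. Since $|u|K(u)$ is bounded and $|D|\le1$, we also have $|D(y)|\,|y-q_k|\lesssim\rho$. Therefore
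$$\int D(y)^2g(y|x)\,dy=g(q_k|x)\Lambda_h(t_k-t_k')+O(\rho^2).$$
Using (B.2) for the cross term gives
$$E\|\theta_n-\theta_n'\|^2=E\{g(q_k|x)\|J_k^{-1}x\|^2\Lambda_h(t_k-t'_k)\}+O_\prec(p\sigma^2).$$

For the pair $(1,W)$, Lemma A.3 and independence give
$$t_k'-t_k=\frac1n\sum_{i<n}(W_i-1)x^\top\phi_{ik}+O_\prec(\epsilon\sigma).$$
We now use the Wasserstein form of the Berry–Esseen theorem [5]. A sum of i.i.d. centered variables $\zeta_i$ is within Wasserstein distance $O(E|\zeta_1|^3/E\zeta_1^2)$ of the normal law with the same variance. Conditionally on $x$, the average above is thus within distance $O(\sqrt p/n)$ of $N(0,x^\top V_kx/n)$. As $\Lambda_h$ is even and 1-Lipschitz, we obtain $E\|\theta_n-\theta_n'\|^2=\mathcal I_k+O_\prec(p\sigma\epsilon)$. ∎

### B.6. Proof of Lemma A.6

We use the device of two independent bootstrap replicates; see [3]. Let $\tilde W_i$ be an independent copy of the weights. For each of the choices $e_i=1$, $e_i=W_i-1$ and $e_i=\tilde W_i-1$, define
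$$Z^e(\tau_k)=\frac1{n\sqrt p}\sum_{i\ne l}e_ie_l\phi_{ik}^\top\phi_{lk},$$
and interpolate linearly. The diagonal sum $n^{-1}\sum_ie_i^2\|\phi_{ik}\|^2$ equals $\operatorname{tr}V_k+O_\prec(\sqrt p\,\sigma)$. The three processes are uncorrelated and have the same covariance function. At $\tau_k$, their variance is $2(1-1/n)\|V_k\|_F^2/p\asymp1$.

**Tightness.** Let $s=|\tau_k-\tau_l|\ge1/n$. Subtract rows $k$ and $l$ of $\mathcal A\phi=-\psi(b^\circ)$. Lemma A.1 and (B.2) then give $E\|\phi_k-\phi_l\|^r\lesssim p^{r/2}s$ for $r=2,4$.

Hence $Z^e(\tau_k)-Z^e(\tau_l)=n^{-1}\sum_{i<i'}\mathcal H_{ii'}$ for a symmetric degenerate kernel with $E\mathcal H^2+E\mathcal H^4\lesssim s$. Here we used that $u^\top\phi_k$ has bounded moments for unit vectors $u$.

In the fourth moment of this sum, a term vanishes if some index occurs only once. The remaining terms with four distinct indices are at most $(E\mathcal H^2)^2$, by the Cauchy–Schwarz inequality. The other $O(n^3)$ terms are at most $E\mathcal H^4$. Thus
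$$E|Z^e(\tau_k)-Z^e(\tau_l)|^4\lesssim s^2+s/n\lesssim s^2 .$$
Kolmogorov's criterion gives tightness in the space of continuous functions on $[\tau_L,\tau_U]$.

**Gaussian limits.** Theorem 1 of Hall [10] states that a degenerate $U$-statistic with symmetric kernel $\mathcal H$, which may depend on $n$, is asymptotically standard normal after division by its standard deviation if
$$\big[E\{E_3(\mathcal H_{13}\mathcal H_{23})\}^2+n^{-1}E\mathcal H^4\big]\big/(E\mathcal H^2)^2\to0 .$$
A finite linear combination of values of the three processes is $n^{-1}$ times such a statistic, with $\mathcal H_{12}=p^{-1/2}\zeta_1^\top M\zeta_2$. Here $M$ is bounded, and $\zeta$ is a centered vector of dimension $O(p)$ with bounded fourth moments in every direction. The numerator above is then $O(1/p+1/n)$.

So every limit point of the combination is centered normal, possibly degenerate. Fourth moments are bounded, so covariances pass to the limit. Along a subsequence, the three processes therefore converge jointly to independent copies of a continuous centered Gaussian process $\mathcal Z$ with positive variances.

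**The maximum.** The functionals
$$\mathcal M_n(f)=\max_{k\in\mathcal K}\{f(\tau_k)+(\operatorname{tr}V_k-\bar s)/\sqrt p\}$$
are convex, 1-Lipschitz and zero at $f=0$. By separability, along a further subsequence they converge pointwise to a functional $\mathcal M$ with the same properties. We may also assume that a level attaining $\bar s$ converges to some $\tau^*$, so that $\mathcal M(f)\ge f(\tau^*)$. Then $U$ and the two copies of $U^\flat$ converge jointly to independent copies of $\mathcal M(\mathcal Z)$. For a single level, this limit is $\mathcal Z(\tau^*)$.

The distribution function $F$ of $\mathcal M(\mathcal Z)$ satisfies
$$P(\|\mathcal Z\|_\infty\le t)\le F(t)\le P\{\mathcal Z(\tau^*)\le t\}.$$
Hence $F(0)\le1/2$, and $0<F(t)<1$ for $t>0$. Gaussian measures are log-concave [2] and $\mathcal M$ is convex, so $\log F$ is concave on $(0,\infty)$. Since it is negative and tends to zero, it is continuous and strictly increasing there.

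Finally, for $t>0$, the joint convergence shows that the first two moments of $P(U^\flat\le t\mid\text{data})$ tend to $F(t)$ and $F(t)^2$. This gives the stated convergence in probability. ∎
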